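\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\fam}[2]{{#1 \leftarrow #2}}
\newcommand{\pps}{\mathcal{P}}
\newcommand{\cat}{\mathcal{I}}
\newcommand{\lift}{\mathcal{L}}
\newcommand{\slice}{\mathcal{S}}
\newcommand{\PF}{P_{\mathrm{F}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gobnilp}{\textsc{gobnilp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Facets versus Branching in Bayesian Network Structure Learning:\\
Tight Bounds for Branch-and-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming is one of the leading exact methods for Bayesian network
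structure learning (BNSL). Much of its theory is devoted to finding facets of
the \emph{family variable polytope}, in the hope that stronger cutting planes
will reduce branching. It has not been known how much branching they can save,
or whether enough of them would give branch-and-cut a guarantee like the $2^n$
bound of dynamic programming on $n$ nodes. We answer both questions.
(i)~For $\log^2 n\le b\le n$, the best possible catalogue of $2^{2^b}$
inequalities leaves $(\Theta(n/b))^n$ subproblems to be solved in the worst
case. Lifted facets of low-dimensional polytopes attain this bound, and no
other choice of inequalities does better.
(ii)~Consequently, branch-and-cut with cluster constraints and any cuts that
have descriptions of polynomial length needs $(n!)^{1-o(1)}$ subproblems. A
bound of the form $2^{O(n)}$ requires a doubly exponential catalogue.
(iii)~With at most $\kappa$ parents per node and the standard cuts, the worst
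case is $\kappa^{(1\pm o(1))n}$. It is superexponential even for inputs of
polynomial size.
(iv)~When the linear programs have a limited number of rows, the same lower
bound holds for the BIC score on large samples from almost every distribution.
All of the bounds are unconditional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian networks are a standard way of representing joint probability
distributions, and choosing the structure of a network from data is a basic
task in their use. In score-based \emph{Bayesian network structure learning}
(BNSL), each node has a score for each of its candidate parent sets, and one
seeks an acyclic digraph of greatest total score. The problem is NP-hard
\citep{chickering96}.

Two exact approaches concern us. Dynamic programming solves every instance on
$n$ nodes in time $2^n\operatorname{poly}(n)$ \citep{koivisto04,silander06}.
Integer programming (IP) gives each candidate parent set a binary variable and
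applies branch-and-cut \citep{jaakkola10,cussens11,bartlett17}. The IP-based
\gobnilp{} system solves some instances that are far too large for dynamic
programming, but it has no comparable worst-case guarantee.

The natural way to strengthen the IP approach is to learn more about the convex
hull of its solutions, the \emph{family variable polytope}.
\citet{cussens17} proved that the cluster constraints used by \gobnilp{} define
facets, listed all facets for up to four nodes, showed how to lift facets to
larger node sets, and proposed a method for going on to five nodes and more.
Further classes come from matroids \citep{studeny15} and supermodular functions
\citep{haws17}, and the search continues for related polytopes
\citep{coons26}. A main motivation for this work is that knowing more facets
should make the search smaller. In this article we determine how much smaller
it can become in the worst case.

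We call the set of inequalities available to a solver its \emph{catalogue}. The
catalogue is fixed before the scores are seen. The solver may use the scores in
any way to select cuts and to branch, and we charge nothing for separation. Our
contributions are as follows, with logarithms to base two.
\begin{itemize}
\item We give upper bounds on the number of subproblems needed when all lifted
  facets on a given number of nodes are available, and when parent sets are
  small (Section~\ref{sec:upper}).
\item As the main result, we prove in Section~\ref{sec:lower} a lower bound
  that holds for \emph{every} catalogue. If it has at most $2^{2^b}$ members
  and $b\ge\log^2\kappa$, then some instance with at most $\kappa$ parents per
  node requires $(\Omega(\kappa/b))^n$ subproblems.
\item In Section~\ref{sec:tradeoff} we combine these bounds into a trade-off
  between facets and branching that is tight up to a constant factor in the
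  base. Knowing every facet on $b\ge\log^2 n$ nodes saves a factor of about
  $b^n$ over trying all node orders, and no catalogue of similar size saves
  more. We also show that the worst case for the standard cuts is
  $\kappa^{(1\pm o(1))n}$. This supports the empirical observation of
  \citet{cussens17} that $\kappa$ strongly affects the difficulty of an instance.
\item In Section~\ref{sec:bic} we show that superexponential behaviour also
  occurs for BIC scores computed from data, provided that each linear program
  has $2^{o(n)}$ rows.
\end{itemize}

Exponential lower bounds for branch-and-bound go back to \citet{jeroslow74} and
\citet{chvatal80}. Recent work treats general disjunctions and the interaction
between cutting and branching \citep{dey23,basu23,glaser24}. As in several of
these papers, we show that no leaf can contain many points from a large set.
Our setting differs in that the bound must exceed $2^{O(n)}$ and must hold for
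an arbitrary relaxation. We are not aware of an earlier superexponential bound
for BNSL. To handle an arbitrary relaxation we compress its dual solutions by
Maurey's sampling method \citep{pisier81}, and show that the compressed
solutions are too few to account for random scores. A related argument, based
on discretising and counting linear programs, was used by \citet{rothvoss13}
for extended formulations.

We begin in Section~\ref{sec:ip} with the IP formulation and the model of
branch-and-cut.

\section{Bayesian Network Structure Learning by Branch-and-Cut}
\label{sec:ip}

In this section we fix notation and define the object whose size we study, the
proof of optimality left by a completed branch-and-cut search.

\subsection{The Integer Programming Formulation}

A \emph{BNSL instance} $(V,\pps,c)$ has a set $V$ of $n$ nodes. Each node $i$
has a collection $\pps(i)\subseteq 2^{V\setminus\{i\}}$ of permitted parent
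sets, which includes $\emptyset$. Each \emph{family} $\fam{i}{J}$ with
$J\in\pps(i)$ has a local score $c_{\fam{i}{J}}$. A \emph{network} is an
acyclic digraph whose parent sets are all permitted. Its score is the sum of
the scores of its families, and $\opt$ denotes the greatest score of a network.

We identify a digraph with its vector of \emph{family variables}, in which
$x_{\fam{i}{J}}$ is $1$ if $J$ is the parent set of $i$ and $0$ otherwise.
Every network satisfies the \emph{convexity constraints}
\begin{equation}\label{eq:convex}
  \sum_{J}x_{\fam{i}{J}}=1\qquad(i\in V),
\end{equation}
and, for $C\subseteq V$ and $1\le k<|C|$, the \emph{$k$-cluster constraint}
\begin{equation}\label{eq:cluster}
  \sum_{i\in C}\ \sum_{J:\,|J\cap C|<k}x_{\fam{i}{J}}\ \ge\ k .
\end{equation}
The case $k=1$ is called simply a \emph{cluster constraint}. Its left-hand side
counts the sources of the subgraph induced by $C$. The \emph{family variable
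polytope} $\PF(V)$ is the convex hull of all acyclic digraphs on $V$.

We write inequalities as $\pi x\le\pi_0$, with a coefficient for every family
on $V$. Variables of families that are not permitted are zero.

\subsection{Subproblems and Proofs of Optimality}

Branching on a family variable, or on a sum of the variables of one node,
restricts the parent sets available to that node.

\begin{definition}
A \emph{box} $Q$ specifies a subset $Q(i)\subseteq\pps(i)$ for every node $i$.
A network is \emph{in} $Q$ if the parent set of each node $i$ belongs to $Q(i)$.

A \emph{subproblem} consists of a box $Q$ and a finite set of inequalities,
called its \emph{rows}. It \emph{contains} each vector $x\ge0$ that satisfies
\eqref{eq:convex} and the rows, and has $x_{\fam{i}{J}}=0$ for
$J\notin Q(i)$. It is \emph{closed} if $cx\le\opt$ for every $x$ that it contains.
\end{definition}

\begin{definition}\label{def:proof}
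A \emph{catalogue} is a finite set $\cat$ of inequalities. An
\emph{$\cat$-proof} for an instance is a collection of closed subproblems that
together contain every network, each being of one of two kinds.
\begin{enumerate}
\item A \emph{standard} subproblem has any number of rows from $\cat$, each
  satisfied by all networks in its box.
\item A \emph{general} subproblem has any number of cluster constraints and a
  limited number of arbitrary rows from $\cat$. We call this limit the
  \emph{row limit}.
\end{enumerate}
The \emph{size} of the proof is its number of subproblems.
\end{definition}

The leaves of a completed branch-and-cut tree together contain every network.
Each leaf is closed, because its linear program (LP) is infeasible or has value
at most the score of some network. If the solver branches by restricting parent
sets and takes its cuts from $\cat$, then the leaves are standard, whether the
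cuts are globally or only locally valid. General subproblems allow branching on
other linear disjunctions, with the branching constraints included among the
rows. Fixing a variable by its reduced cost amounts to splitting off one closed
subproblem. Thus the size of the smallest proof is a lower bound on the running
time of such a solver, whatever its heuristics.

\subsection{Catalogues of Inequalities}

We shall consider catalogues with up to $2^{2^b}$ members. Any class of
inequalities that a fixed procedure generates from descriptions shorter than
$2^b$ bits, without reading the scores, is such a catalogue. Descriptions of
polynomial length suffice for $k$-cluster constraints and for the inequalities
of \citet{studeny15} that come from binary matroids. A Gomory or zero-half cut
is covered when its derivation from the constraints is short enough.

For small parent sets a weaker restriction on the catalogue will suffice. The
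\emph{restriction} of an inequality to $U\subseteq V$ is the vector of its
coefficients $\pi_{\fam{i}{J}}$ with $J\cup\{i\}\subseteq U$. The
\emph{$\kappa$-local size} of $\cat$ is the largest number of distinct
restrictions of its members to any one set of at most $\kappa$ nodes. It is at
most $|\cat|$.

\section{Upper Bounds on the Size of Proofs}
\label{sec:upper}

This section gives three upper bounds, all using only standard subproblems.
They will be matched in Section~\ref{sec:tradeoff}.

\subsection{Branching on Orders}

Enumerating node orders gives a baseline.

\begin{proposition}\label{prop:orders}
With cluster constraints as the only cuts, every instance has a proof of size
at most $e\,n!$, obtained by binary branching on sums of the variables of one node.
\end{proposition}
\begin{proof}
Maintain a set $S$ of placed nodes, initially empty. For each $i\notin S$ in
turn, branch on $\sum_{J\subseteq S}x_{\fam{i}{J}}$. If the sum is $1$, add $i$
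to $S$ and start a new round. If all sums in a round are $0$, then the cluster
constraint for $V\setminus S$, or a convexity constraint, makes the LP
infeasible. If $S=V$, then every digraph in the box is acyclic, so the
subproblem is closed. There is one leaf for each sequence of distinct nodes,
and $\sum_{j=0}^n n!/(n-j)!\le e\,n!$.
\end{proof}

\subsection{Lifted Facets}

Following \citet{cussens17}, a facet-defining inequality $\pi x\le\pi_0$ of
$\PF(B)$, where $B\subseteq V$, is \emph{lifted} to
\[
  \sum_{i\in B}\ \sum_{J\subseteq V\setminus\{i\}}
  \pi_{\fam{i}{J\cap B}}\;x_{\fam{i}{J}}\ \le\ \pi_0 .
\]
The result is valid because induced subgraphs of acyclic digraphs are acyclic.
Let $\lift_\beta$ contain one lifted inequality for each facet of each $\PF(B)$
with $|B|\le\beta$. Such a polytope has at most $2^{\beta^2}$ vertices and
dimension at most $\beta2^\beta$. Each facet is determined by at most
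$\beta2^\beta$ vertices, so
\begin{equation}\label{eq:liftsize}
  \log|\lift_\beta|\ \le\ \beta\log(n+1)+\beta^3 2^\beta .
\end{equation}

With these inequalities it is enough to know the node order up to blocks of
size $\beta$. Such \emph{bucket orders} were used for dynamic programming by
\citet{parviainen13}.

\begin{proposition}\label{prop:blocks}
Every instance has an $\lift_\beta$-proof of size at most $\lceil n/\beta\rceil^n$.
\end{proposition}
\begin{proof}
Consider the maps $\tau\colon V\to\{1,\dots,\lceil n/\beta\rceil\}$ that take
each value at most $\beta$ times. For each of them form the subproblem with
rows $\lift_\beta$ and box
\[
  Q(i)=\{J\in\pps(i)\mid \tau(j)\le\tau(i)\text{ for all }j\in J\}.
\]
Cutting a topological order into blocks shows that every network is in one of
these boxes.

Let $x$ be contained in the subproblem for $\tau$, and let $B$ be a class of
$\tau$. For $i\in B$ and $I\subseteq B\setminus\{i\}$, put
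$z_{\fam{i}{I}}=\sum_{J:\,J\cap B=I}x_{\fam{i}{J}}$. Then $z$ satisfies the
convexity constraints and all facet-defining inequalities of $\PF(B)$. Hence
$z$ is the expectation of a random acyclic digraph on $B$. Draw such a digraph
for every class. If node $i$ receives the parent set $I$, replace it by a set
$J$ with $J\cap B=I$, chosen with probability $x_{\fam{i}{J}}/z_{\fam{i}{I}}$.
All added edges go from an earlier class to a later one, so the result is a
network. Its expected score is $cx$, and therefore $cx\le\opt$.
\end{proof}

\subsection{Small Parent Sets}

When parent sets are small, few networks are undominated, and these give a
proof that uses no cuts.

\begin{proposition}\label{prop:pareto}
Every instance whose parent sets have size at most $\kappa$ has a proof of size
at most $(e(\kappa+1))^n$ in which no subproblem has any rows.
\end{proposition}
\begin{proof}
Rank each $\pps(i)$ by score, breaking ties arbitrarily. For a network $G$, let
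$Q_G$ be the box that allows each node the parent sets ranked no higher than
its parent set in $G$. Every vector in this subproblem has value at most the
score of $G$, so it is closed. Call $G$ \emph{undominated} if it is in $Q_H$
for no network $H\ne G$. The boxes of the undominated networks together contain
every network, so it remains to count them.

Dismantle an undominated network by repeatedly deleting the sink of least
index. When $i$ is deleted, its parent set is the highest ranked permitted
subset of the remaining nodes, since substituting that subset preserves
acyclicity. Record $n$ bits marking the initial sinks. At each deletion, record
$\kappa$ further bits marking which parents of the deleted node have just
become sinks, padding with zeros if necessary. From this record we can replay
the deletions and recover every parent set. The record has $(\kappa+1)n$ bits,
of which exactly $n$ are ones. So there are at most
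$\binom{(\kappa+1)n}{n}\le(e(\kappa+1))^n$ undominated networks.
\end{proof}

Propositions~\ref{prop:blocks} and~\ref{prop:pareto} branch into many boxes at
once, and the boxes may overlap. The lower bounds that follow allow this too.

\section{A Lower Bound for Every Catalogue}
\label{sec:lower}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $n,\kappa,b$ be integers with $2\le\kappa\le n$ and $b\ge\log^2\kappa$. Let
$\cat$ be any catalogue on $n$ nodes whose $\kappa$-local size is at most
$2^{2^b}$. Then there is a BNSL instance on these nodes for which every
$\cat$-proof with row limit $2^b$ has size at least
\[
  \Bigl(\frac{\kappa}{2^{13}\,b}\Bigr)^{n}.
\]
Each node has at most $2^\kappa$ permitted parent sets, all of size at most
$\kappa$, and the local scores are integers of $O(b)$ bits.
\end{theorem}

The instance will have very many optimal networks. Its scores contain random
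terms that cancel in pairs on each of these networks. The dual solution of a
closed subproblem has to reproduce those terms on every optimal network that
the subproblem contains. We show that the relevant part of any dual solution
has a short description, so it can reproduce only a few of them.

\subsection{The Instances}

The bound is trivial unless $\kappa>2^{13}b$, so assume this. Then $b\ge169$,
whence $\kappa>2^{20}$ and $b\ge20\log\kappa\ge400$. Put
\[
  q=2^b,\qquad r=\lceil\log\kappa\rceil+3,\qquad m=\lceil n/\kappa\rceil,\qquad
  L=\Bigl\lfloor\frac{n}{m(b+2r+1)}\Bigr\rfloor,\qquad p=Lb .
\]
We have $2r+1\le3\log\kappa\le b$ and $m\le2n/\kappa$. It follows that
\begin{equation}\label{eq:params}
  L\ge\frac{\kappa}{8b},\qquad b,r,L\le p\le\kappa\le q^{1/20},\qquad
  \binom{p}{b}\le(eL)^b\le q^{r-1}.
\end{equation}

The instance consists of $m$ disjoint \emph{gadgets}. A gadget has a set $Z$ of
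$p$ \emph{items}. For each \emph{stage} $t=1,\dots,L-1$ it also has a
\emph{gate} $w_t$ and a set $U_t=\{u^+_{t,j},u^-_{t,j}\mid 1\le j\le r\}$ of
\emph{readers}. Thus it has at most $L(b+2r+1)\le n/m\le\kappa$ nodes. Nodes
outside the gadgets have only the empty parent set.

Within a gadget, write $W_\ell=\{w_1,\dots,w_\ell\}$, and let $\slice_t$ be the
collection of subsets of $Z$ of size $tb$. Each $S\in\slice_t$, for
$1\le t<L$, has a \emph{label}
$\xi(S)=(\xi_1(S),\dots,\xi_r(S))\in\{0,\dots,q-1\}^r$, to be chosen later. Put
$a=rq$ and $M=a(p+1)$. Every empty parent set has score $0$. The other permitted
families are the following.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
node & parent set & score\\ \hline
item $v\in Z$ & $W_\ell$ for $1\le\ell<L$ & $a\ell$\\
reader $u^+_{t,j}$ & any $S\in\slice_t$ & $M+\xi_j(S)$\\
reader $u^-_{t,j}$ & any $S\in\slice_t$ & $M-\xi_j(S)$\\
gate $w_t$ & $U_t$ & $M$\\ \hline
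\end{tabular}
\end{center}

An item with parent set $W_\ell$ is said to have \emph{level} $\ell$, where
$W_0=\emptyset$. Given a choice of parent sets, let $A_t$ be the set of items
of level less than $t$. In particular $A_0=\emptyset$. If, for every $t$, all
readers in $U_t$ have their parents in $A_t$, then the gadget is acyclic, with
topological order
\begin{equation}\label{eq:order}
  A_1,\ U_1,\ w_1,\ A_2\setminus A_1,\ U_2,\ w_2,\ \dots,\ w_{L-1},\ Z\setminus A_{L-1}.
\end{equation}

\begin{lemma}\label{lem:optimal}
For any labels, a network is optimal if and only if, in every gadget and at
every stage $t$, we have $|A_t|=tb$, every reader in $U_t$ has parent set
$A_t$, and $w_t$ has parent set $U_t$.
\end{lemma}
\begin{proof}
The items of a gadget have total score $\sum_t a(p-|A_t|)$. Define the
\emph{share} of stage $t$ to be $a(p-|A_t|)$ plus the scores of the nodes in
$U_t\cup\{w_t\}$. Under the stated conditions the labels cancel, and the share
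is $a(p-tb)+(2r+1)M$. By \eqref{eq:order} the conditions can hold at all stages
at once. It suffices to show that the share is smaller when they fail.

If some node of $U_t\cup\{w_t\}$ has no parents, the share is at most
$ap+2rM+r(q-1)<(2r+1)M$. Otherwise every parent $v$ of a reader $u\in U_t$ lies
in $A_t$, since there would be a cycle $v\to u\to w_t\to v$ if it did not.
Hence $|A_t|\ge tb$, and equality forces the stated conditions. If $|A_t|>tb$,
the share is at most $a(p-tb-1)+(2r+1)M+r(q-1)$, and $r(q-1)<a$.
\end{proof}

An optimal network is therefore given by a chain
$A_1\subset\dots\subset A_{L-1}$ with $A_t\in\slice_t$ in each gadget.

\subsection{Dual Solutions of Closed Subproblems}

Consider a closed subproblem that contains at least one optimal network. Call a
family \emph{active} if it occurs in an optimal network contained in the
subproblem. Likewise, a level is active for an item, and a set $S\in\slice_t$
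is active, if the item has that level, or $A_t=S$, in such a network.

\begin{lemma}\label{lem:dual}
There are real numbers $\lambda_i$ for the nodes and $y_\pi\ge0$ for the rows
such that
\begin{equation}\label{eq:dual}
  c_{\fam{i}{J}}=\lambda_i+\sum_\pi y_\pi\,\pi_{\fam{i}{J}}
  \qquad\text{for every active family }\fam{i}{J}.
\end{equation}
Each row with $y_\pi>0$ is tight at every optimal network in the subproblem.
\end{lemma}
\begin{proof}
As the subproblem is closed, every optimal network in it is an optimal solution
of its LP. Take an optimal dual solution and apply complementary slackness.
\end{proof}

Lemma~\ref{lem:dual} holds for any BNSL instance. We now apply it to a fixed
gadget and a fixed stage $t$, abbreviating $u^+_{t,j}$ to $u_j$. Put $D=q^4$.
The next lemma is the key step. The subproblem in it may use the entire catalogue.

\begin{lemma}\label{lem:standard}
There is a set $\mathcal G_t$ of at most $2^{D/4}$ functions
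$\slice_t\to\mathbb Z^r$, not depending on the labels, with the following
property. For any labels and any closed standard subproblem, some
$g\in\mathcal G_t$ agrees with $\xi$ on all active sets in $\slice_t$.
\end{lemma}
\begin{proof}
We may assume that the subproblem contains an optimal network. Take $\lambda$
and $y$ from Lemma~\ref{lem:dual}, and discard the rows with $y_\pi=0$. For
each item $v$ of the gadget, let $\ell_v$ and $\ell'_v$ be its least and
greatest active levels. Define
\[
  d_\pi=\sum_{v\in Z}\bigl(\pi_{\fam{v}{W_{\ell'_v}}}-\pi_{\fam{v}{W_{\ell_v}}}\bigr).
\]

First we show that $\pi_{\fam{v}{W_\ell}}$ is non-decreasing over the active
levels $\ell$ of $v$. Take an optimal network in the subproblem in which $v$
has level $\ell$. The row $\pi$ is tight there. Lowering $v$ to a smaller
active level deletes edges and gives a network in the box, which must satisfy
$\pi$. So the coefficient at the smaller level is no larger. (This is the
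argument used by \citet{cussens17} for the coefficients of facets.) In
particular $d_\pi\ge0$. By \eqref{eq:dual},
\begin{equation}\label{eq:mass}
  \sum_\pi y_\pi d_\pi=\sum_{v\in Z}a(\ell'_v-\ell_v)\le\Lambda,
  \qquad\text{where }\Lambda=apL .
\end{equation}

Next we show that, for all active $S,S'\in\slice_t$ and all $j$,
\begin{equation}\label{eq:osc}
  \bigl|\pi_{\fam{u_j}{S'}}-\pi_{\fam{u_j}{S}}\bigr|\le d_\pi .
\end{equation}
Let $G$ be an optimal network in the subproblem with $A_t=S$. Form $G'$ by
giving every item $v$ of the gadget the level $\ell_v$, and giving $u_j$ the
parent set $S'$. Lowering levels only enlarges the sets $A_1,\dots,A_{L-1}$.
Also, every $v\in S'$ has $\ell_v<t$, because $S'$ is active. So $G'$ is
acyclic by \eqref{eq:order}. All its families are active, so it is in the box
and satisfies $\pi$. Since $\pi$ is tight at $G$, the increase in the
coefficient of $u_j$ is at most the total decrease in the coefficients of the
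items. By monotonicity that decrease is at most $d_\pi$. Exchanging $S$ and
$S'$ gives \eqref{eq:osc}.

Now fix an active set $S_0\in\slice_t$. For each row with $d_\pi>0$, define
\[
  \varphi_\pi(S,j)=\bigl(\pi_{\fam{u_j}{S}}-\pi_{\fam{u_j}{S_0}}\bigr)/d_\pi
  \qquad(S\in\slice_t,\ 1\le j\le r).
\]
Let $\varphi$ be a random function that equals $\varphi_\pi$ with probability
$y_\pi d_\pi/\Lambda$, and is zero with the remaining probability. This is a
distribution by \eqref{eq:mass}. Suppose that $S$ is active. By
\eqref{eq:osc}, $|\varphi(S,j)|\le1$, and the rows with $d_\pi=0$ have equal
coefficients at $\fam{u_j}{S}$ and $\fam{u_j}{S_0}$. So \eqref{eq:dual} gives
\[
  \xi_j(S)=\xi_j(S_0)+\Lambda\,\mathbb E\,\varphi(S,j).
\]
Let $\bar\varphi$ be the average of $s=16p\Lambda^2$ independent copies of
$\varphi$. By the inequality of \citet{hoeffding63}, an average of $s$
independent variables in $[-1,1]$ differs from its mean by $\varepsilon$ or
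more with probability at most $2e^{-s\varepsilon^2/2}$. With
$\varepsilon=1/(2\Lambda)$ this is $2e^{-2p}$. There are at most $p2^p$ pairs
$(S,j)$, and $2p2^pe^{-2p}<1$. Hence there is an outcome for which rounding
\[
  \xi_j(S_0)+\Lambda\,\bar\varphi(S,j)
\]
to the nearest integer gives $\xi_j(S)$ for every active $S$ and every $j$. Let
$g$ be the rounded function on all of $\slice_t$, with ties rounded up.

The function $g$ is determined by the levels $\ell_v,\ell'_v$, the set $S_0$,
the value $\xi(S_0)$, and the restrictions to the gadget of the $s$ sampled
rows, some of which may be replaced by zero. Let $\mathcal G_t$ contain the
functions obtained from all possible choices of these data. By
\eqref{eq:params}, $\Lambda\le\kappa^3q$ and $s\le16\kappa^7q^2\le q^{2.4}$.
There are at most $2^q$ restrictions, so
\[
  \log|\mathcal G_t|\le 2p\log L+p+rb+s(q+1)\le q+2q^{3.4}\le D/4 .\qedhere
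\]
\end{proof}

In a general subproblem the rows need not hold at $G'$, so we use their small
number instead. It remains to control the cluster constraints, of which there
may be exponentially many.

\begin{lemma}\label{lem:general}
In a closed general subproblem, each $\xi_j$ agrees on the active sets of
$\slice_t$ with a linear combination of the following functions of $S$: the
constant $1$, the indicators of $v\in S$ for $v\in Z$, and the coefficients
$\pi_{\fam{u_j}{S}}$ of the at most $q$ rows taken from $\cat$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dual}. Consider a cluster $C$ that contains $u_j$ and
whose constraint has a positive multiplier. It suffices to show that, on active
sets, the indicator of $S\cap C=\emptyset$ is a combination of the first $p+1$
functions listed.

This is clear if the indicator is always zero. Otherwise $u_j$ is a source of
the subgraph induced by $C$ in some optimal network in the subproblem. By
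tightness it is the only source, so all other nodes of $C$ are its descendants.
In view of \eqref{eq:order}, $C$ contains none of $w_1,\dots,w_{t-1}$. Now take
any optimal network in the subproblem, with $A_t=S$. Every item in $S\cap C$
has all its parents in $W_{t-1}$, so it is a source of the subgraph induced by
$C$. Tightness gives $|S\cap C|\le1$, and the indicator equals $1-|S\cap C|$.
\end{proof}

\subsection{Choosing the Labels}

An \emph{extension} of $A\in\slice_{t-1}$, for $1\le t<L$, is a set
$S\in\slice_t$ that contains $A$. By \eqref{eq:params}, each $A$ has at most
$q^{r-1}$ extensions.

\begin{lemma}\label{lem:labels}
The labels of each gadget can be chosen so that, in every closed subproblem of
either kind, every set $A$ has fewer than $D$ active extensions.
\end{lemma}
\begin{proof}
Choose all the values $\xi_j(S)$ independently and uniformly. We consider two
bad events. In both there are at most $2^p$ choices for $A$, which determines $t$.

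The first event is that some $g\in\mathcal G_t$ agrees with $\xi$ on $D$
extensions of some $A$. There are at most $q^{(r-1)D}$ choices of $D$
extensions. A given $g$ agrees with $\xi$ on all of them with probability at
most $q^{-rD}$. So the event has probability at most
\[
  2^p\,2^{D/4}\,q^{-D}<\tfrac12 .
\]

The second event is that, for some $A$, some $D$ extensions of it and some list
of at most $q$ members of $\cat$, each $\xi_j$ agrees on these extensions with
a linear combination of the functions in Lemma~\ref{lem:general}. Only the
restrictions of the rows to the gadget matter, so there are at most
$(2^q+1)^q\le2^{D/4}$ lists. Fix a list, the extensions and $j$. The linear
combinations form a subspace of $\mathbb R^D$ of dimension at most
$1+p+q\le2q$. A vector in this subspace is determined by some fixed $2q$ of its
coordinates, so $\xi_j$ lies in it with probability at most $q^{2q-D}$. The
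$r$ functions $\xi_j$ are independent, and $2qr\le D/2$. So the event has
probability at most
\[
  2^p\,2^{D/4}\,q^{(r-1)D}\,q^{r(2q-D)}\le2^p\,2^{D/4}\,q^{-D/2}<\tfrac12 .
\]

Both events depend only on the labels of the gadget in question. Choose labels
for which neither occurs, and apply Lemmas~\ref{lem:standard}
and~\ref{lem:general}.
\end{proof}

We can now count.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the labels of Lemma~\ref{lem:labels}. In each gadget there are $p!/(b!)^L$
chains. This is the largest of at most $2^{p+L}\le4^p$ multinomial coefficients
whose sum is $L^p$. By Lemma~\ref{lem:optimal} there are therefore at least
$(L/4)^{pm}$ optimal networks.

In an optimal network contained in a given closed subproblem, each $A_t$ is an
active extension of $A_{t-1}$. So the subproblem contains at most
$D^{(L-1)m}\le16^{pm}$ optimal networks. Every $\cat$-proof thus has size at
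least $(L/64)^{pm}\ge L^{pm}/64^n$.

Finally, $n<m(L+1)(b+2r+1)$, and so
\[
  n-pm\ <\ mL(2r+1)+m(b+2r+1)\ \le\ \frac{3n\log\kappa}{b}+\frac nL .
\]
Since $b\ge\log^2\kappa$, this gives $(n-pm)\log L\le4n$. The size is therefore
at least $(L/2^{10})^n$, and $L\ge\kappa/(8b)$ completes the proof.
\end{proof}

Three features of the instances are relevant to actual solvers.

\begin{remark}\label{rem:exclusive}
Besides single variables, \gobnilp{} can branch on sums of mutually exclusive
family variables \citep{cussens17}. In our instances all edges run from items
to readers, from readers to gates, or from gates to items. So any two families
of different nodes can occur together in a network. A mutually exclusive sum
therefore involves only one node, and branching on it produces boxes.
\end{remark}

\begin{remark}
The scores are score-equivalent. Each permitted family $\fam{i}{J}$ is
determined by the set $J\cup\{i\}$. By induction on size we can thus define a
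set function $f$ with $c_{\fam{i}{J}}=f(J\cup\{i\})-f(J)$ for all permitted
families. Objectives of this form give equal values to Markov equivalent
digraphs \citep{haws17}.
\end{remark}

\begin{remark}
The lower bound does not rely on ties between networks, or on ignoring the
integrality of the objective. There are finitely many subproblems, so for some
$\delta>0$ all those that are not closed have LP value at least $\opt+\delta$.
Multiply the scores by a large integer $K$, and then add distinct powers of
two, with sum $E$, to the scores of the families. If $K>E$, the optimal network
becomes unique. If $K\delta\ge E+1$, each subproblem that was not closed has LP
value at least $1$ above the new optimum. The bound therefore persists, with
longer integers as scores.
\end{remark}

\section{The Trade-off between Facets and Branching}
\label{sec:tradeoff}

We now compare the upper and lower bounds. For a catalogue on $n$ nodes,
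consider the size of the smallest proof with row limit $2^b$ on its worst
instance. Let $T(n,b)$ be the minimum of this quantity over all catalogues with
at most $2^{2^b}$ members.

\begin{theorem}\label{thm:tradeoff}
For integers $n\ge32$ and $\log^2n\le b\le n$,
\[
  \Bigl(\frac{n}{2^{13}\,b}\Bigr)^n\ \le\ T(n,b)\ \le\ \Bigl(\frac{4n}{b}\Bigr)^n .
\]
The upper bound is attained by the lifted facets on at most $b/2$ nodes, using
only standard subproblems.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $\kappa=n$. For the upper bound
let $\beta=\lfloor b/2\rfloor$. As $b\ge25$, each term on the right of
\eqref{eq:liftsize} is at most $2^{b-1}$, so $|\lift_\beta|\le2^{2^b}$. Apply
Proposition~\ref{prop:blocks}, noting that $\lceil n/\beta\rceil\le4n/b$.
\end{proof}

So enumerating the facets of small polytopes and lifting them is, in the worst
case and up to a constant in the base, the best way to build a catalogue of a
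given size. Its returns diminish very quickly, however. To reach $2^{O(n)}$
subproblems, any catalogue needs $2^{2^{\Omega(n)}}$ members. At the other end
of the range we obtain the following.

\begin{corollary}\label{cor:factorial}
For any catalogue with $2^{\operatorname{poly}(n)}$ members that includes the
cluster constraints, and any polynomial row limit, the worst-case size of a
smallest proof is $(n!)^{1\pm o(1)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\kappa=n$ and $b=\lceil\log^2n\rceil$, and
Proposition~\ref{prop:orders}.
\end{proof}

By Remark~\ref{rem:exclusive}, the lower bound applies to the branching rules
of \gobnilp{} described by \citet{cussens17}, with exact separation of all
$k$-cluster constraints, all lifted facets on a bounded number of nodes, and
all further cuts with descriptions of polynomial length.

The instances in Corollary~\ref{cor:factorial} have exponentially many
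families, so dynamic programming solves them in time polynomial in their size.
Smaller instances are also hard for branch-and-cut.

\begin{corollary}\label{cor:kappa}
Let the catalogue consist of all $k$-cluster constraints together with
$\lift_4$, and let all subproblems be standard. Over instances with parent sets
of size at most $\kappa\le n$, the worst-case size of a smallest proof is
$\kappa^{(1\pm o(1))n}$, where $o(1)$ tends to zero as $\kappa$ grows,
uniformly in $n$. Moreover, some instances with at most $n^2$ families require
size $(\log n)^{(1-o(1))n}$.
\end{corollary}
\begin{proof}
Let $|U|\le\kappa$. The restriction of \eqref{eq:cluster} to $U$ is determined
by $C\cap U$ and $\min(k,\kappa)$. The restriction of a member of $\lift_4$ is
determined by one of a bounded number of facets and by the placement of its
nodes in $U$ or outside $U$. So the $\kappa$-local size is $2^{O(\kappa)}$. For
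large $\kappa$, Theorem~\ref{thm:main} applies with
$b=\lceil\log^2\kappa\rceil$. Proposition~\ref{prop:pareto} gives the upper
bound. For the last claim take $\kappa=\lfloor\log n\rfloor$.
\end{proof}

\section{A Lower Bound for Scores Computed from Data}
\label{sec:bic}

The scores in Section~\ref{sec:lower} were designed for the proof. Our last
result shows that the entropies of a typical distribution can play the role of
the random labels. Here we limit the total number of rows, including cluster
constraints, but we place no bound on the size of the catalogue.

Let the nodes be binary variables, and let $h_N(S)$ be the entropy, in nats, of
the variables in $S$ under the empirical distribution of $N$ independent
observations. With all parent sets permitted, the BIC scores are
\[
  c_{\fam{i}{J}}=f_N(J\cup\{i\})-f_N(J),\qquad
  f_N(S)=-N\,h_N(S)-\tfrac12\bigl(2^{|S|}-1\bigr)\ln N .
\]

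\begin{theorem}\label{thm:bic}
Let $n\ge2$ and $b$ be integers with $\log n\le b\le n$, and let $\cat$ be any
catalogue. For Lebesgue-almost every distribution on $\{0,1\}^V$, with
probability one, the following holds for all sufficiently large $N$. Every
collection of closed subproblems of the BIC instance that together contain all
networks, and that have at most $2^b$ rows each, all from $\cat$, has at least
$(n/(8b))^n$ members.
\end{theorem}
\begin{proof}
Work in the vector space of set functions $f$ on $V$ with $f(\emptyset)=0$. We
define a finite list of proper subspaces.

First, for each acyclic digraph that is not complete, with parent sets $J_i$,
include the subspace on which $\sum_i\bigl(f(J_i\cup\{i\})-f(J_i)\bigr)=f(V)$.
It is proper because it does not contain $f(S)=|S|^2$.

Second, take any list of at most $2^b$ members of $\cat$, and any collection of
more than $n+2^b$ distinct non-empty subsets of $V$, each with a linear order.
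For such a set $S$ and $i\in S$, let $J_{S,i}$ be the set of predecessors of
$i$ in the order on $S$. Include the subspace of those $f$ for which there are
real $\lambda_i$ and $y_\pi$ with
\begin{equation}\label{eq:telescope}
  f(S)=\sum_{i\in S}\Bigl(\lambda_i+\sum_\pi y_\pi\,\pi_{\fam{i}{J_{S,i}}}\Bigr)
  \qquad\text{for all }S\text{ in the collection}.
\end{equation}
It is proper because there are more equations than parameters.

We claim that the entropy function $h$ of almost every distribution avoids all
these subspaces. For non-empty $C$, let the variables in $C$ equal one fair
bit, and let the others be constant. Then $h(S)$ is $\ln2$ if $S$ meets $C$,
and $0$ otherwise. These functions span the whole space, by M\"obius inversion.
So no non-zero linear functional of $h$ vanishes on all distributions, nor, by
continuity, on all strictly positive ones. On the latter it is a real-analytic
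function of the probabilities, so its zero set has measure zero. This proves
the claim.

With probability one $f_N/N\to-h$. Subspaces are closed and invariant under
scaling, so $f_N$ avoids all of them for large $N$. Every complete acyclic
digraph has score $f_N(V)$. Every other acyclic digraph satisfies
$\sum_i\bigl(h(J_i\cup\{i\})-h(J_i)\bigr)\ge h(V)$ by the chain rule, and the
inequality is strict by our first list of subspaces. So for large $N$ the
optimal networks are exactly the complete ones, one for each order on $V$.

Take a closed subproblem, and consider the non-empty prefixes of the orders
whose networks it contains. Summing \eqref{eq:dual} along each prefix shows
that $f_N$ satisfies \eqref{eq:telescope} on these sets. So there are at most
$n+2^b$ of them, and at most $2^{b+2}$ if we include the empty set.

Let $L=\lceil n/b\rceil$. Each map $\tau\colon V\to\{1,\dots,L\}$ is determined
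by the $L-1$ sets $\{i\mid\tau(i)\le t\}$ with $t<L$. These are prefixes of a
single order, whose network lies in one of the subproblems. One subproblem
accounts in this way for at most $2^{(b+2)(L-1)}\le8^n$ of the $L^n$ maps. The
bound follows.
\end{proof}

Theorem~\ref{thm:bic} concerns the large-sample limit. It gives no bound on the
sample size needed.

\section{Conclusions}
\label{sec:conclusions}

We have determined, up to a constant factor in the base, how the worst-case
amount of branching in the IP approach to BNSL depends on the number of
inequalities that the solver knows. Lifted low-dimensional facets give an
optimal catalogue of each size in the range considered. With cuts that have
descriptions of polynomial length, branch-and-cut can need almost as many
subproblems as there are node orders. With bounded parent sets and the standard
cuts, the base of the exponential grows almost linearly with the bound, whereas
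for dynamic programming it stays at two.

The lower bounds have limits, and these indicate where a better guarantee would
have to come from. They do not cover solvers that split a subproblem into
independent parts or reuse solutions across subproblems, as divide-and-conquer
and dynamic programming do. They do not cover leaves that combine arbitrary
branching constraints with exponentially many rows other than cluster
constraints. Nor do they cover the full class of score-equivalent facets
\citep{haws17}, or its subclass defined by all connected matroids
\citep{studeny15}, because these classes are doubly exponential. Whether all
score-equivalent facets together always allow a proof of size $2^{O(n)}$
remains open.

\end{document}
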